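\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Wg}{\mathrm{Wg}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{^{\mathrm{t}}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bj}{\bm{j}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{An elementary proof of the moment formulas for invariant random matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Matsumoto and Saad expressed the moments of the entries of a unitarily or orthogonally invariant random matrix through moments of traces. We give a short self-contained proof, for conjugacy and for left-right invariance, valid in every dimension and in every degree for which the moments exist. Its only step beyond linear algebra is that a nonnegative harmonic polynomial vanishing at the origin is zero. We also recover their formula for the moments of degree $2k$ of the pseudo-inverse of an $n\times p$ Gaussian matrix, for $p-n\ge k$ (complex case) or $p-n\ge 2k$ (real case), without their assumption $n\ge k$. A counterexample shows that their formula for inverse compound Wishart matrices needs correction.
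\end{abstract}

\tableofcontents

\section{Introduction}

When the law of a random matrix is invariant under a unitary or orthogonal group, the joint moments of its entries, or \emph{local moments}, are determined by moments of traces. The main result of Collins, Matsumoto and Saad \cite[Theorems 3.1, 3.3, 3.4, 3.5]{CMS} makes this explicit for both groups, acting by conjugation or on the left and right. Their proof factors the matrix into independent diagonal and Haar distributed parts, and then applies the Weingarten formula \cite{C,CS,CM}.

The factorization can be avoided. The array of local moments is itself an invariant tensor, so one can expand it in products of Kronecker deltas and find the coefficients from a Gram matrix. This is the usual derivation of the Weingarten formula \cite{CM,ZJ,CMN}. In the same spirit, Howard and Pezeshki \cite{HP} apply Schur--Weyl duality directly to the moments of a unitarily invariant matrix.

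All the difficulty then lies in the existence of the expansion, which is the first fundamental theorem of invariant theory \cite{We}. This difficulty is unavoidable, because the left-right formula implies that theorem (Example \ref{ex:haar}). The classical proofs use Capelli identities, the double commutant theorem, or complete reducibility for the general linear group; see \cite{We,GW} and the recent account \cite{DFK}. The shortest proof known to us, which we recall from \cite[Appendix A]{KMW}, compares Haar and Gaussian matrix averages by means of Wick's formula and the singular value decomposition. Novaes \cite{N} reaches the Weingarten formula by another route, from group integrals of Schur functions.

Here we replace these tools by one observation. Take the first nonzero entry of an invariant tensor, and put a variable vector wherever its largest index occurs. Up to a constant, the result is a power of the distance to a coordinate subspace. Such a function is not harmonic, so the tensor has a nonzero contraction. This is Lemma \ref{lem:key}, and each moment formula follows from it in a few lines. The proof uses no representation theory, no symmetric functions, no Haar or Gaussian integration, and no decomposition of the random matrix. It treats the real and complex cases together, and small dimensions need no special care.

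The statement of the lemma is classical, as are the Gram matrix step and the link between traceless tensors and harmonic polynomials. The extremal entry plays the part of a highest weight vector in the classical theory. Our contribution is the proof of the lemma, which we have not found in the literature.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:inv} proves the main result. In the real left-right formula the order of a product in \cite{CMS} has to be corrected (Remark \ref{rem:order}). Section \ref{sec:app}, on which the main result does not depend, revisits the applications. There we prove the formulas for the pseudo-inverse of a Ginibre matrix without the assumption $n\ge k$. We also show that the formulas stated for inverse compound Wishart matrices fail in general, and identify the matrix they describe. All references to \cite{CMS} are to the arXiv version of May 2012.

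\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

Let $\F$ be $\R$ or $\C$, and let $K_n$ be $\mathrm{O}(n)$ or $\mathrm{U}(n)$ accordingly. Write $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the standard basis of $\F^n$.

A pair $\{a,b\}\subset[2k]$ is \emph{admissible} if $\F=\R$, or if $\F=\C$ and $a,b$ have opposite parity. In the complex case we always write the odd element first. Let $P_k$ be the set of \emph{pairings}, that is, partitions of $[2k]$ into admissible pairs, and put $\epsilon=\{\{1,2\},\dots,\{2k-1,2k\}\}$. Two pairings $\sigma,\tau$ drawn together form disjoint loops, of lengths $2\mu_1\ge\dots\ge2\mu_l$. We call $\mu$ the \emph{type} of $(\sigma,\tau)$ and put $\kappa(\sigma,\tau)=l$.

To match the notation of \cite{CMS}, we regard pairings as permutations.
\begin{itemize}
\item \emph{Complex case.} We identify $\sigma\in S_k$ with $\{\{2\sigma(s)-1,2s\}:s\in[k]\}$. The type of $g\in S_k$ is its cycle type.
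\item \emph{Real case.} We identify a pairing with the $\sigma\in S_{2k}$ for which its pairs are $\{\sigma(2s-1)<\sigma(2s)\}$ and $\sigma(1)<\sigma(3)<\cdots$. The type (or coset type) of $g\in S_{2k}$ is the type of $(\epsilon,g\epsilon)$.
\end{itemize}
In both cases $(\sigma,\tau)$ and $\sigma^{-1}\tau$ have the same type.

Let $Y=(y_{ij})$ be an $n\times n$ matrix over $\F$, symmetric if $\F=\R$. For $\sigma\in P_k$, $\bi\in[n]^{2k}$ and a permutation $g$ of type $\mu$, put
$$
Y_\sigma(\bi)=\prod_{\{a,b\}\in\sigma}y_{i_ai_b},\qquad
\delta_\sigma(\bi)=\prod_{\{a,b\}\in\sigma}\delta_{i_a,i_b},\qquad
\Tr_g(Y)=\prod_j\Tr(Y^{\mu_j}).
$$
Summing over the indices along one loop gives one trace, so
\begin{equation}\label{eq:loop}
\sum_{\bi}\delta_\sigma(\bi)\,Y_\tau(\bi)=\Tr_{\sigma^{-1}\tau}(Y)=\Tr_{\tau^{-1}\sigma}(Y).
\end{equation}

\subsection{Weingarten functions}

Let $\mathcal A$ be the space of $P_k\times P_k$ matrices whose $(\sigma,\tau)$ entry depends only on the type. Two pairs of pairings have the same type exactly when a relabelling of $[2k]$, preserving parity if $\F=\C$, carries one to the other. So $\mathcal A$ consists of the matrices invariant under relabelling, and it is closed under products. Its elements are symmetric, so they commute (Gelfand's trick).

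Writing the entries as $f(\sigma^{-1}\tau)$ identifies $\mathcal A$ with the algebra of functions used in \cite{CMS}. The matrix product becomes convolution on $S_k$, or $(2^kk!)^{-1}$ times convolution on $S_{2k}$.

For real $z$ put $\Gamma_z=(z^{\kappa(\sigma,\tau)})\in\mathcal A$. The pseudo-inverse $\Wg_z$ of this real symmetric matrix is a polynomial in $\Gamma_z$. It is the unique element of $\mathcal A$ with
\begin{equation}\label{eq:wg}
\Gamma_z\Wg_z\Gamma_z=\Gamma_z,\qquad \Wg_z\Gamma_z\Wg_z=\Wg_z.
\end{equation}
The $(\sigma,\tau)$ entries of $\Wg_z$ and $\Wg_z\Wg_w$ are written $\Wg(\sigma^{-1}\tau;z)$ and $\Wg(\sigma^{-1}\tau;z,w)$. These are the definitions of the Weingarten function and the double Weingarten function in \cite{CMS}, and we need nothing else about them.

Finally, let $A_n$ be the real $[n]^{2k}\times P_k$ matrix with entries $\delta_\sigma(\bi)$. Taking $Y=I_n$ in \eqref{eq:loop} gives $A_n\tp A_n=\Gamma_n$.

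\section{Invariant random matrices}\label{sec:inv}

The integrability assumptions in this section say only that the local moments of the given degree exist. They are implicit in \cite{CMS}. In the complex case, the notation of \cite{CMS} is recovered by splitting each index sequence into its odd and even terms.

\subsection{Conjugacy invariance}

\begin{thm}[{\cite[Theorems 3.1 and 3.3]{CMS}}]\label{thm:conj}
Let $W=(w_{ij})$ be an $n\times n$ random matrix over $\F$, symmetric if $\F=\R$, with $E\|W\|^k<\infty$. Suppose that $UWU^*$ and $W$ have the same law for every $U\in K_n$. Then for all $\bi\in[n]^{2k}$,
$$
E[w_{i_1i_2}w_{i_3i_4}\cdots w_{i_{2k-1}i_{2k}}]
=\sum_{\sigma,\tau\in P_k}\delta_\sigma(\bi)\,\Wg(\sigma^{-1}\tau;n)\,E[\Tr_\tau(W)].
$$
\end{thm}

The proof rests on a lemma about tensors. A \emph{tensor} of order $2k$ is a map $T:(\F^n)^{2k}\to\F$ that is linear in the odd slots and conjugate-linear in the even slots. We identify it with the column vector of its entries $T(\bi)=T(e_{i_1},\dots,e_{i_{2k}})$. It is \emph{invariant} if $T(Uv_1,\dots,Uv_{2k})=T(v_1,\dots,v_{2k})$ for all $U\in K_n$. For instance, $\delta_\sigma$ is a product of inner products and so is invariant.

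For an admissible pair $\{a,b\}$, the \emph{contraction} $C_{ab}T$ is obtained by putting $e_j$ in slots $a$ and $b$ and summing over $j$. After renumbering the other slots it is a tensor of order $2k-2$. Every orthonormal basis gives the same sum, so $C_{ab}T$ is invariant if $T$ is. Contracting along all pairs of $\tau\in P_k$ gives the number $(A_n\tp T)(\tau)$, which we call a \emph{complete contraction}.

\begin{lem}\label{lem:key}
An invariant tensor whose complete contractions all vanish is zero. Consequently, every invariant tensor $T$ satisfies
\begin{equation}\label{eq:key}
T=A_n\Wg_nA_n\tp\,T.
\end{equation}
\end{lem}

\begin{proof}
We prove the first assertion by induction on $k$, the case $k=0$ being trivial. The complete contractions of $C_{ab}T$ are among those of $T$. Hence $C_{ab}T=0$ for every admissible pair.

Suppose that $T\neq0$. Let $\bi$ be the lexicographically first sequence with $T(\bi)\neq0$, and scale $T$ so that $T(\bi)=1$. Let $r$ be the largest term of $\bi$, and let $d\ge1$ be the number of times it occurs. For $x\in\F^n$, define $f(x)$ by replacing each of the $d$ copies of $e_r$ in $T(e_{i_1},\dots,e_{i_{2k}})$ by $x$. Some $U\in K_n$ fixes $e_1,\dots,e_{r-1}$ and sends $x$ to
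$$
x_1e_1+\dots+x_{r-1}e_{r-1}+te_r,\qquad t=(|x_r|^2+\dots+|x_n|^2)^{1/2}.
$$
By invariance, $f(x)=f(Ux)$. Expand $f(Ux)$ in the $d$ slots. Every term other than $t^d\,T(\bi)$ involves an earlier entry of $T$, and so vanishes. Therefore
$$
f(x)=(|x_r|^2+\dots+|x_n|^2)^{d/2}.
$$

On the other hand, $f$ is a harmonic polynomial on the real Euclidean space $\F^n$. Indeed, the product rule gives
$$
\Delta f=2\sum_{a<b}\ \sum_u T(\dots,u,\dots,u,\dots).
$$
Here $a,b$ run over the $d$ slots, and the vector $u$, placed in slots $a$ and $b$, runs over the $e_j$ and, if $\F=\C$, also over the $\sqrt{-1}\,e_j$. If $\{a,b\}$ is admissible, the inner sum is a multiple of a value of $C_{ab}T=0$. If it is not, the terms for $e_j$ and $\sqrt{-1}\,e_j$ cancel. So the mean of $f$ over the unit sphere is $f(0)=0$. This is impossible, since $f\ge0$ and $f(e_r)=1$.

For \eqref{eq:key}, note that $A_n\tp$ and $A_n\tp A_n=\Gamma_n$ have the same range. Hence \eqref{eq:wg} gives $\Gamma_n\Wg_nA_n\tp=A_n\tp$. The two sides of \eqref{eq:key} are thus invariant tensors with the same complete contractions, and their difference is zero.
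\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
The left side is the entry $T(\bi)=E[W_\epsilon(\bi)]$ of the tensor
$$
T(v_1,\dots,v_{2k})=E\prod_{s=1}^k v_{2s-1}\tp W\,\overline{v_{2s}}.
$$
This tensor is invariant, because $U\tp W\overline U$ has the law of $W$. By \eqref{eq:loop}, $(A_n\tp T)(\tau)=E[\Tr_\tau(W)]$. The theorem is now \eqref{eq:key}.
\end{proof}

\subsection{Left-right invariance}

For an $n\times p$ random matrix $X=(x_{ij})$ over $\F$, we collect the local moments of degree $2k$ in the $[n]^{2k}\times[p]^{2k}$ matrix
$$
M_X(\bi,\bj)=E\bigl[x_{i_1j_1}\overline{x_{i_2j_2}}\cdots x_{i_{2k-1}j_{2k-1}}\overline{x_{i_{2k}j_{2k}}}\bigr].
$$

\begin{thm}[{\cite[Theorems 3.4 and 3.5]{CMS}}]\label{thm:lr}
Suppose that $E\|X\|^{2k}<\infty$, and that $UXV$ and $X$ have the same law for all $U\in K_n$ and $V\in K_p$. Then
$$
M_X(\bi,\bj)=\sum_{\sigma_1,\sigma_2,\pi\in P_k}\delta_{\sigma_1}(\bi)\,\delta_{\sigma_2}(\bj)\,
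\Wg(\sigma_1^{-1}\sigma_2\pi;n,p)\,E[\Tr_\pi(XX^*)].
$$
\end{thm}

\begin{proof}
Column $\bj$ of $M_X$ is the tensor
$$
(v_1,\dots,v_{2k})\mapsto E\prod_{s=1}^k(v_{2s-1}\tp Xe_{j_{2s-1}})\,\overline{(v_{2s}\tp Xe_{j_{2s}})},
$$
which is invariant by the left invariance of $X$. Likewise each row is an invariant tensor on $\F^p$. Applying \eqref{eq:key} to the columns and to the rows gives
$$
M_X=A_n\Wg_n\,N\,\Wg_pA_p\tp,\qquad\text{where } N=A_n\tp M_XA_p.
$$
Summing over $\bj$ and then using \eqref{eq:loop}, we find
$$
N(\sigma,\tau)=\sum_{\bi}\delta_\sigma(\bi)\,E[(XX^*)_\tau(\bi)]=E[\Tr_{\sigma^{-1}\tau}(XX^*)].
$$
So $N$ lies in $\mathcal A$ and commutes with $\Wg_p$. The $(\sigma_1,\sigma_2)$ entry of $\Wg_nN\Wg_p$ is therefore
$$
\sum_{\tau\in P_k}\Wg(\sigma_1^{-1}\tau;n,p)\,E[\Tr_{\sigma_2^{-1}\tau}(XX^*)].
$$
It remains to substitute $\tau=\sigma_2\pi$. In the real case this means that $\tau$ is the image of the pairing $\pi$ under the permutation $\sigma_2$.
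\end{proof}

\begin{remark}\label{rem:order}
In \cite{CMS} the argument of $\Wg$ is printed as $\pi\sigma_1^{-1}\sigma_2$. In the complex case this makes no difference, since $\Wg$ is a class function. In the real case the two formulas agree, by commutativity of $\mathcal A$, if the sum over $\pi$ is read as $(2^kk!)^{-1}\sum_{\pi\in S_{2k}}$, as it is in the proof given there. If $\pi$ runs only over $P_k$, the order matters. For $k=2$, $\bi=(1,1,2,2)$ and $\bj=(1,2,1,2)$, the printed expression exceeds the true moment by $E[\Tr((XX\tp)^2)]/(n(n-1)p(p-1))$.
\end{remark}

\begin{example}\label{ex:haar}
If $X$ is Haar distributed on $K_n$, then $N=\Gamma_n$ and $M_X=A_n\Wg_nA_n\tp$. This is the Weingarten formula, for all $n$ and $k$. Since this $M_X$ fixes every invariant tensor, Theorem \ref{thm:lr} in turn implies that the $\delta_\sigma$ span the invariant tensors.
\end{example}

\section{Application to statistics}\label{sec:app}

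Let $G$ be an $n\times p$ Ginibre matrix: its columns are independent with law $\mathrm N_\F(0,\Sigma)$, where $\Sigma$ is positive definite. Throughout this section we assume that $k\ge1$ and
\begin{equation}\label{eq:q}
q:=p-n\ge k\quad(\F=\C),\qquad q:=p-n-1\ge 2k-1\quad(\F=\R).
\end{equation}
Put $\gamma=1$ if $\F=\C$ and $\gamma=1/2$ if $\F=\R$. We quote one classical fact \cite{Wi,G}. For $p\ge n$, the matrix $W=GG^*$ has a density on the cone of positive definite matrices, proportional to $h\varphi$, where
$$
h(W)=(\det W)^{\gamma q},\qquad \varphi(W)=\exp(-\gamma\Tr(\Sigma^{-1}W)).
$$

\subsection{Pseudo-inverse of a Ginibre matrix}

The pseudo-inverse of $G$ is almost surely the $p\times n$ matrix $G^-=G^*W^{-1}$. The next result is \cite[Theorems 4.1 and 4.2]{CMS}, where $n\ge k$ is also assumed.

\begin{thm}\label{thm:ginibre}
Under \eqref{eq:q}, for all $\bi\in[p]^{2k}$ and $\bj\in[n]^{2k}$,
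$$
M_{G^-}(\bi,\bj)=(-1)^k\sum_{\sigma,\rho\in P_k}\delta_\sigma(\bi)\,\Wg(\sigma^{-1}\rho;p,-q)\,\overline{(\Sigma^{-1})_\rho(\bj)}.
$$
\end{thm}

We need the local moments of $W^{-1}$, due to Graczyk, Letac and Massam \cite{GLM} in the complex case and to Matsumoto \cite{M} in the real case. For completeness we include a proof, based on the integration by parts that underlies those papers.

\begin{lem}[\cite{GLM,M}]\label{lem:wishart}
Under \eqref{eq:q} we have $E\|W^{-1}\|^k<\infty$, and for $\tau\in P_k$,
$$
E[(W^{-1})_\tau(\bj)]=(-1)^k\sum_{\rho\in P_k}\Wg(\tau^{-1}\rho;-q)\,(\Sigma^{-1})_\rho(\bj).
$$
\end{lem}

\begin{proof}
Fix an admissible pair $\{a,b\}$. Every $\tau\in P_k$ arises exactly once from a pairing $\tau'$ of the other slots by one of two moves. Either we \emph{adjoin} $\{a,b\}$, or we \emph{cut} a pair of $\tau'$ and join its two ends admissibly to $a$ and $b$. Each $\tau'$ has $(k-1)/\gamma$ cuts. If $\rho$ is obtained from $\rho'$ by adjoining $\{a,b\}$, then
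\begin{equation}\label{eq:moves}
\kappa(\rho,\tau)=\kappa(\rho',\tau')+1\ \text{ (adjoin)},\qquad
\kappa(\rho,\tau)=\kappa(\rho',\tau')\ \text{ (cut)}.
\end{equation}

Fix $\bj$ and write $y_{ab}=(W^{-1})_{j_aj_b}$. If $\F=\R$, let $D_{ab}$ be the derivative with respect to $W$ in the direction $e_{j_b}e_{j_a}\tp+e_{j_a}e_{j_b}\tp$. If $\F=\C$, take the direction $e_{j_b}e_{j_a}\tp$, extending complex-linearly from Hermitian directions. Then
$$
D_{ab}\varphi=-(\Sigma^{-1})_{j_aj_b}\,\varphi,\qquad
D_{ab}h=q\,y_{ab}\,h,\qquad
-D_{ab}y_{cd}=y_{cb}y_{ad}\ \ (+\,y_{ca}y_{bd}\text{ if }\F=\R).
$$
So $-D_{ab}$ acts on $h\,(W^{-1})_{\tau'}$ by adjoining with weight $-q$ and cutting with weight $1$. By induction and \eqref{eq:moves},
$$
\prod_{\{a,b\}\in\rho}(-D_{ab})\,h=h\sum_{\tau\in P_k}(-q)^{\kappa(\rho,\tau)}(W^{-1})_\tau(\bj).
$$

Multiply by $\varphi$ and integrate by parts $k$ times. To justify this, note that a derivative of $h$ of order $l\le k$ is a polynomial times $(\det W)^{\gamma q-l}$. Its product with $\varphi$ is a polynomial times a Wishart density with $p-l/\gamma\ge n$ degrees of freedom, and so is integrable. The same bound and Cramer's rule give $E\|W^{-1}\|^k<\infty$. For $l<k$ the exponent $\gamma q-l$ is positive, and $\varphi$ decays exponentially in the cone, so there are no boundary terms. We obtain
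$$
\sum_{\tau\in P_k}\Gamma_{-q}(\rho,\tau)\,E[(W^{-1})_\tau(\bj)]=(-1)^k(\Sigma^{-1})_\rho(\bj).
$$

It remains to show that $\Gamma_z$ is invertible for $|z|>(k-1)/\gamma$, which covers $z=-q$. We use induction on $k$, starting from the matrix $(1)$ at $k=0$. Let $\Gamma_zc=0$. By \eqref{eq:moves}, the rows $\rho$ containing $\{a,b\}$ say that the matrix $\Gamma_z$ for $k-1$ annihilates the vector
$$
c'(\tau')=z\,c(\tau'\cup\{\{a,b\}\})+\sum_{\tau\text{ a cut of }\tau'}c(\tau).
$$
Hence $c'=0$. Choose $\{a,b\}$ and $\tau'$ so that $|c|$ is largest at $\tau'\cup\{\{a,b\}\}$. Then $|z|\max|c|\le\gamma^{-1}(k-1)\max|c|$, and so $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ginibre}]
We have $(G^-)^*G^-=W^{-1}$. So the moments exist, and
$$
(A_p\tp M_{G^-})(\tau,\bj)=\overline{E[(W^{-1})_\tau(\bj)]}.
$$
For $U\in K_p$, the matrix $UG^-=(GU^*)^-$ has the law of $G^-$. Applying \eqref{eq:key} to the columns gives $M_{G^-}=A_p\Wg_pA_p\tp M_{G^-}$. Now insert Lemma \ref{lem:wishart}.
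\end{proof}

\subsection{Inverse of a compound Wishart matrix}

\begin{cor}\label{cor:compound}
Assume \eqref{eq:q}. Let $C$ be a deterministic $p\times p$ matrix over $\F$, symmetric if $\F=\R$, and put $Y=(G^-)^*CG^-$. Then
$$
E[y_{j_1j_2}\cdots y_{j_{2k-1}j_{2k}}]
=(-1)^k\sum_{\sigma,\rho\in P_k}\Tr_\sigma(C)\,\Wg(\sigma^{-1}\rho;p,-q)\,(\Sigma^{-1})_\rho(\bj).
$$
\end{cor}

\begin{proof}
The left side is $\sum_{\bi}C_\epsilon(\bi)\overline{M_{G^-}(\bi,\bj)}$. Apply Theorem \ref{thm:ginibre} and \eqref{eq:loop}.
\end{proof}

In \cite[Theorems 4.3 and 4.4]{CMS} this expression, with $C=B^-$, is asserted for the inverse of the compound Wishart matrix $GBG^*$. The argument there identifies $(GBG^*)^{-1}$ with $(G^-)^*B^-G^-$. These matrices are different in general, and so are their moments.

\begin{example}
Take $n=k=1$, $p=4$, $\Sigma=1$ and $B=\mathrm{diag}(1,1,1,t)$ with $t>0$. The hypotheses of those two theorems hold. Over either field,
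$$
E[(GBG^*)^{-1}]\le E\bigl[(|g_{11}|^2+|g_{12}|^2+|g_{13}|^2)^{-1}\bigr]\le1.
$$
The asserted value is $(3+t^{-1})/(4q)$, which is unbounded as $t\to0$. So the two statements are false as printed, and we prove only Corollary \ref{cor:compound} in their place.
\end{example}

\end{document}
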